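# Pure Differential Privacy of SGD without Gradient Clipping: Which Noise Distributions Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with Gaussian or $\alpha$-stable noise is known to be $(0,\mathcal O(1/n))$-differentially private on dissipative losses without gradient clipping, where $n$ is the number of data points. Publishing one random record meets the same guarantee. We determine exactly when it can be replaced by *pure* $(\mathcal O(1/n),0)$-privacy, uniformly in the number of iterations, although the gradient sensitivity is unbounded and the loss may be non-convex. For radially non-increasing noise densities, we give a necessary and sufficient condition. Roughly, the tails must be no lighter than exponential and lighter than log-normal. Laplace and heavy-tailed Weibull-type noise qualify, and no stable law does. For gradient descent with Laplace noise, we prove explicit bounds that are polynomial in the dimension and the mixing time, and tight up to a universal constant for contractive updates. For $\alpha$-stable noise on least squares, we find a sharp threshold on the spectrum of the Hessian. On one side the privacy loss diverges with time. On the other it decays as a possibly fractional power of $n$, which we compute.

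## 1. Introduction

**Context.** Given a dataset $X_n=\{x_1,\dots,x_n\}\in\mathcal X^n$, consider minimizing the empirical risk $F(\theta,X_n)=\frac1n\sum_i f(\theta,x_i)$ over $\mathbb R^d$ by noisy SGD:
$$
\theta_k=\theta_{k-1}-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f(\theta_{k-1},x_i)+\sigma\xi_k,\qquad \theta_0=0. \tag{1}
$$
The $\Omega_k$ are independent uniform subsets of $\{1,\dots,n\}$ of size $b$, and the $\xi_k$ are i.i.d. noise vectors. Only the last iterate is released. The case $b=n$ is noisy gradient descent (GD).

Most differential privacy (DP) analyses of (1) require a uniform bound on the sensitivity $\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|$. This is true of composition arguments (Abadi et al., 2016; Kuru et al., 2022) and of last-iterate arguments (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022; Asoodeh and Diaz, 2023). The bound already fails for least squares. It is usually enforced by projection or by clipping, which biases the gradients (Chen et al., 2020).

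Şimşekli, Gürbüzbalaban, Yıldırım and Zhu (2024) removed this requirement. Using Markov chain perturbation theory, they proved that (1) with Gaussian or $\alpha$-stable noise is $(0,\mathcal O(1/n))$-DP on dissipative losses, uniformly in $k$. However, a guarantee with $\delta$ of order $1/n$ allows an entire record to be disclosed in every run.

Other work obtains stronger privacy notions in other settings. Dupuis et al. (2025) proved Rényi DP under stable noise, assuming bounded sensitivity and, for time-uniformity, a fractional Poincaré inequality. Hendrikx et al. (2024) obtained Rényi DP without clipping by scaling Gaussian noise with the gradient norm. Stable noise has also been studied for linear systems (Ito et al., 2021) and for single queries, where it gives pure DP (Zawacki and Abed, 2025). Lowy (2026) obtained near-optimal pure-DP rates for convex problems with heavy-tailed gradients, using a different algorithm.

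**Objective.** We ask which noise distributions make the unmodified recursion (1) $(\mathcal O(1/n),0)$-DP at all times.

It is not obvious that any do. Take $f(\theta,x)=\frac12(1-\frac x2)\|\theta\|^2$ with $x\in[0,1]$ and $\eta=1$. Given $\theta_1=z$, the laws of the GD iterate $\theta_2$ on neighboring datasets can be translates by $z/(2n)$, which is unbounded. Hence the pair $(\theta_1,\theta_2)$ has infinite privacy loss under every noise density, and composition cannot help. We show that for the right noise, no value of the output can certify that an earlier iterate was large. This property takes the place of clipping.

**Contributions.**

- We characterize the radially non-increasing noise densities for which unclipped SGD is $(\mathcal O(1/n),0)$-DP, uniformly in time, on all dissipative losses (Theorem 6). Sufficiency needs neither convexity nor smoothness. Necessity already holds for two GD steps on smooth, strongly convex losses.
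- For GD with Laplace noise, we give an explicit non-convex bound that is quadratic in $d$ and linear in the mixing time (Theorem 7). For contractive updates we determine the worst-case privacy loss up to a universal constant (Theorem 8).
- For $\alpha$-stable noise on quadratic risks, we determine exactly when the privacy loss stays bounded in time, and its polynomial order in $n$ when it does (Theorem 10).

## 2. Technical Background

### 2.1 Differential privacy

**Definition 1** (Dwork and Roth, 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(X_n)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\hat X_n)\in E)+\delta$ for all measurable $E$ and all datasets $X_n,\hat X_n$ that differ in one element. The case $\delta=0$ is called pure DP.

A hat marks objects associated with $\hat X_n$. For $k\ge1$, our iterates have positive continuous densities $p_k,\hat p_k$. Thus $\theta_k$ is $(\epsilon,0)$-DP exactly when, for all neighbors,
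$$
\mathsf D(\theta_k,\hat\theta_k):=\sup_y|\log p_k(y)-\log\hat p_k(y)|\le\epsilon .
$$

### 2.2 Markov chain stability

For a function $V\ge1$ and a signed measure $\mu$, let $\|\mu\|_V=\int V\,\mathrm d|\mu|$. We use Harris' theorem in the following form.

**Lemma 2** (Hairer and Mattingly, 2011, Theorem 1.3). *Let $P$ be a Markov kernel with $PV\le\beta V+K_0$, where $\beta\in(0,1)$. Suppose that $P(\theta,\cdot)\ge a_0\nu$ on $\{V\le R_0\}$ for some $a_0>0$, some probability measure $\nu$ and some $R_0>2K_0/(1-\beta)$. Then there are $C<\infty$ and $\rho<1$, depending only on $\beta,K_0,a_0,R_0$, such that*
$$\|(\mu-\mu')P^k\|_V\le C\rho^k\|\mu-\mu'\|_V$$
*for all $k$ and all probability measures $\mu,\mu'$.*

### 2.3 Noise distributions

Throughout, $\xi_k$ has density $p(z)=h(\|z\|)$, where $h=e^{-\psi}$ is continuous, positive and non-increasing on $[0,\infty)$.

*Laplace noise* has $p(z)\propto e^{-\|z\|}$, as in Chaudhuri et al. (2011). Its norm is $\mathrm{Gamma}(d,1)$ distributed, and
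$$
\mathbb Ee^{t\|\xi\|}=(1-t)^{-d}\quad(t<1),\qquad \mathbb Ee^{\langle u,\xi\rangle}=(1-\|u\|^2)^{-(d+1)/2}\quad(\|u\|<1). \tag{2}
$$

Let $\alpha\in(0,2)$, and let $\kappa\ge0$ be continuous and even on the unit sphere. A *symmetric $\alpha$-stable vector with angular density $\kappa$* has characteristic function $e^{-\Psi_\kappa}$, where
$$
\Psi_\kappa(u)=\int(1-\cos\langle u,z\rangle)\,\nu_\kappa(\mathrm dz),\qquad \nu_\kappa(\mathrm dz)=C_{d,\alpha}\,\kappa(z/\|z\|)\,\|z\|^{-d-\alpha}\mathrm dz .
$$
The constant $C_{d,\alpha}$ is such that $\kappa\equiv1$ gives $\Psi_\kappa(u)=\|u\|^\alpha$. We call this case *$\alpha$-stable noise*. Its density satisfies
$$
p(y)\asymp(1+\|y\|)^{-d-\alpha},\qquad \|\nabla p\|+\|\nabla^2p\|\le Cp. \tag{3}
$$
The first estimate is due to Blumenthal and Getoor (1960). The second follows from it and the identity $h_d'(r)=-2\pi r\,h_{d+2}(r)$ between the profiles in dimensions $d$ and $d+2$.

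If $Y$ has angular density $\kappa$, and $g$ is continuous with compact support in $\mathbb R^d\setminus\{0\}$, then Sato (1999, Corollary 8.9) and self-similarity give
$$
\lim_{R\to\infty}R^\alpha\,\mathbb Eg(Y/R)=\int g\,\mathrm d\nu_\kappa. \tag{4}
$$
By uniform continuity of $g$, adding a constant vector to $Y$ does not change this limit.

## 3. Main Assumptions

### 3.1 Conditions on the loss

Let $\Phi_x(\theta)=\theta-\eta\nabla f(\theta,x)$. We write $\Phi_\Omega$ for its average over a batch and $\Phi$ for its average over the dataset.

**Assumption 1.** The maps $\Phi_x$ are measurable, and there are $c\in(0,1)$ and $B\ge0$ such that $\|\Phi_x(\theta)\|\le c\|\theta\|+B$ for all $\theta$ and $x$.

We call a loss *regular* if it satisfies the main conditions of Şimşekli et al. (2024). That is, $\mathcal X$ is bounded, $\|\nabla f(0,x)\|\le B_0$, and for some $m>0$ and $K\ge0$,
$$
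\begin{aligned}
\|\nabla f(\theta,x)-\nabla f(\theta',x')\|&\le K_1\|\theta-\theta'\|+K_2\|x-x'\|(1+\|\theta\|+\|\theta'\|),\\
\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle&\ge m\|\theta-\theta'\|^2-K .
\end{aligned}
$$
This class includes ridge regression, regularized logistic regression and many non-convex losses. A regular loss satisfies Assumption 1 whenever $\eta<2m/K_1^2$. When $K=0$, it also does so for $\eta\le1/K_1$ (Appendix A).

### 3.2 A condition on the noise

**Definition 3.** The noise is *admissible* if:

- **(T1)** $\psi$ is Lipschitz.
- **(T2)** For every $\lambda>1$ there is $C_\lambda$ such that $(1+r)\,h(\lambda r)\,h(t)\le C_\lambda\,h(r+t)$ for all $r,t\ge0$.

Condition (T1) is the familiar requirement for pure DP of a single query, and it excludes light tails.

Condition (T2) compares two ways to reach distance $r+t$. One is a single jump in the last step. The other is an earlier jump of size $\lambda r$, which the dynamics shrinks to $r$, followed by a jump of size $t$. The second route has sensitivity of order $1+r$, and (T2) requires it to be less likely by that factor. The condition is related to the single-big-jump principle for subexponential laws (Foss et al., 2013).

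The following examples are verified in Appendix A.

| Noise | $\psi(r)$, up to an additive constant | Admissible |
|---|---|---|
| Gaussian | $r^2/2$ | no |
| Laplace | $r$ | yes |
| Exponentially damped stable | $\psi_{\rm stable}(r)+r/\varrho$, any $\varrho>0$ | yes |
| Weibull type | $(1+r)^\beta$, $0<\beta<1$ | yes |
| Log-Weibull type | $\log^\beta(e+r)$, $\beta>2$ | yes |
| Log-normal type | $\log^2(e+r)$ | no |
| $\alpha$-stable, Student | $(d+\alpha)\log(1+r)+\mathcal O(1)$ | no |

## 4. Pure Privacy of Noisy Stochastic Gradient Descent

Replacing $\theta_k$ by $\theta_k/\sigma$ and $f(\theta,x)$ by $\sigma^{-2}f(\sigma\theta,x)$ preserves our classes of losses. We therefore take $\sigma=1$ in the lemmas and proofs. Let $P(\theta,y)$ be the transition density of (1). In the two lemmas below, $C$ depends only on $c,B,d$ and $h$.

**The design of the Lyapunov function.** We build the Lyapunov function from the noise density. Let
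$$
U(r)=\sup_{t\ge0}\frac{h(t)}{h(t+r)},\qquad V(\theta)=U(\sqrt c\,\|\theta\|).
$$
Thus $U(r)$ is the largest likelihood ratio that a shift of length $r$ can produce.

**Lemma 4.** *Under Assumption 1 and admissible noise,*
$$
\int Vp<\infty,\qquad (1+\|\theta\|)\,U(c\|\theta\|+B)\le CV(\theta),\qquad PV\le\tfrac12V+C .
$$

**Pointwise bounds on the transition kernels.** The same function controls the transition densities at every output, relative to $p$.

**Lemma 5.** *Under the same conditions, for all $\theta$, $y$, $b$ and all neighboring datasets,*
$$
\frac{p(y)}{CV(\theta)}\le P(\theta,y)\le CV(\theta)p(y),\qquad |P(\theta,y)-\hat P(\theta,y)|\le\frac Cn\,V(\theta)p(y).
$$

**The characterization.** The perturbation argument of Rudolf and Schweizer (2018), which Şimşekli et al. (2024) brought to privacy, bounds the $V$-norm between the laws of $\theta_{k-1}$ and $\hat\theta_{k-1}$. With our choice of $V$, Lemma 5 turns this into a bound on the density ratio one step later. The condition on the noise that this argument needs is also necessary.

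**Theorem 6.** *Fix $d\ge1$, $\sigma>0$ and a noise density as in Section 2.3. The following are equivalent.*

*(a) The noise is admissible.*

*(b) Whenever Assumption 1 holds, there is $C=C(c,B,d,\sigma,h)$ such that $\theta_k$ in (1) is $(C/n,0)$-DP for all $n$, all batch sizes $b$ and all $k\ge1$.*

*(c) For every regular loss with $K=0$ and every $\eta\le1/K_1$, there is $C$ such that each of the GD iterates $\theta_1$ and $\theta_2$ is $(C/n,0)$-DP for all $n$.*

Heavy tails are therefore compatible with pure privacy without clipping, since Weibull-type noise has no exponential moments. Power-law tails fail the criterion, but an arbitrarily weak exponential damping restores it. The constant produced by the proof can be exponential in $d$, which we address next.

## 5. Explicit Bounds for Noisy Gradient Descent

In this section $b=n$ and the noise is Laplace. Let $\Delta_0,\Delta_1$ satisfy
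$$
\|\Phi_x(\theta)-\Phi_{x'}(\theta)\|\le\Delta_0+\Delta_1\|\theta\|\qquad\text{for all }\theta,x,x'. \tag{5}
$$
Under Assumption 1 we can always take $\Delta_0=2B$ and $\Delta_1=2c$. Bounded sensitivity is the case $\Delta_1=0$.

Let $\tau\ge1/(1-c)$ be a mixing time, in the sense that for all datasets, $\theta$ and $k$,
$$
\mathrm{TV}\big(P^k(\theta,\cdot),P^k(0,\cdot)\big)\le(e+\|\theta\|/\sigma)\,e^{-k/\tau}. \tag{6}
$$
Assumption 1 provides a finite $\tau$ that does not depend on $n$ (Appendix A).

**Theorem 7.** *Suppose that Assumption 1, (5) and (6) hold, and let $A=(B/\sigma+d)/(1-c)$. For all $n$ and $k$, noisy GD with Laplace noise is $(\epsilon,0)$-DP with*
$$
\epsilon=\frac{750\,\tau A}{n}\Big(\frac{\Delta_0}{\sigma}+A\Delta_1\Big).
$$

Like the ergodicity constants of Şimşekli et al. (2024), $\tau$ can be large for a non-convex loss and can depend on $d$. For contractive updates it is not needed, and the exact order can be found.

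**Theorem 8.** *Suppose that every $\Phi_x$ is $c$-Lipschitz with $c\in(0,1)$, that $\|\Phi_x(0)\|\le B$, and that (5) holds. Let*
$$
Q=\frac{1}{\sigma(1-c)}\Big(\Delta_0+\frac{\Delta_1B}{1-c}\Big)+\frac{9\,d\,\Delta_1}{(1-c)^2}.
$$

*(i) For all $n$ and $k$, noisy GD with Laplace noise is $(Q/n,0)$-DP.*

*(ii) Let $c\ge\frac12$, $\Delta_0\le B$ and $\Delta_1\le\frac{1-c}2$. There is a quadratic loss satisfying the hypotheses such that, for every $n$, some neighbors have $\sup_k\mathsf D(\theta_k,\hat\theta_k)\ge Q/(130n)$.*

The first term of $Q$ is the usual bound for a contractive iteration, with the sensitivity measured only on the ball of radius $B/(1-c)$. The second term is the price of not clipping. It does not depend on $\sigma$, so adding more noise cannot remove it.

This price is negligible once $n$ is large. Consider a regular loss with $K=0$ and $m<K_1$, and take $\eta=1/K_1$ and $c=1-m/K_1$. Let $G=(\Delta_0+\Delta_1B/(1-c))/\eta$. If $n\ge18d\Delta_1/((1-c)^2\epsilon)$, then $\sigma=2G/(mn\epsilon)$ gives $(\epsilon,0)$-DP. For the empirical minimizer $\theta_\star$, we have $\mathbb E\|\theta_k-\theta_\star\|^2\le c^2\,\mathbb E\|\theta_{k-1}-\theta_\star\|^2+\sigma^2d(d+1)$, so
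$$
\limsup_{k\to\infty}\mathbb E\|\theta_k-\theta_\star\|^2\le\frac{8K_1}{m}\Big(\frac{Gd}{mn\epsilon}\Big)^2 .
$$
The order $(d/(n\epsilon))^2$ is that of optimal pure-DP methods for strongly convex Lipschitz losses (Bassily et al., 2014).

## 6. Privacy under Stable Noise

Theorem 6 rules out $\alpha$-stable noise as a universal choice, but that noise may still work on a given problem. We settle this for quadratic risks $F(\theta)=\frac12\theta^\top H\theta-v^\top\theta$.

Suppose that $M=I-\eta H$ has eigenvalues $1>s_1\ge\dots\ge s_d>0$, with orthonormal eigenvectors $e_1,\dots,e_d$. For $\sigma=1$, GD gives
$$\theta_k=w_k+\sum_{j=0}^{k-1}M^j\xi_{k-j},\qquad w_k=\eta\sum_{j=0}^{k-1}M^jv.$$
By a change of variables in the Lévy measure, $\theta_k-w_k$ is symmetric $\alpha$-stable with angular density
$$
\kappa_k=\sum_{j=0}^{k-1}\omega_j,\qquad \omega_j(u)=(\det M)^{-j}\,\|M^{-j}u\|^{-d-\alpha}.
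$$

**Lemma 9.** *For any two such risks and all $k\ge1$, with $C=C(d,\alpha)$,*
$$
\|\log\kappa_k-\log\hat\kappa_k\|_\infty\le\mathsf D(\theta_k,\hat\theta_k)\le C\big(\|\kappa_k-\hat\kappa_k\|_\infty+\|w_k-\hat w_k\|\big).
$$

In least squares with bounded records, replacing one record moves $(H,v)$ by $\mathcal O(1/n)$. Accordingly, let $\epsilon_n$ be the supremum of $\mathsf D(\theta_k,\hat\theta_k)$ over all $k\ge1$ and all $(\hat H,\hat v)$ with $\hat H$ symmetric, $\|\hat H-H\|\le1/n$ and $\|\hat v-v\|\le1/n$. Define
$$
q=\frac{s_1^{d+\alpha}}{\det M},\qquad \gamma=\frac{\log(1/q)}{\log(s_1/s_d)},
$$
with $\gamma=\infty$ when $s_1=s_d$.

**Theorem 10.** *Let the noise be $\alpha$-stable with $\alpha\in(0,2)$. Fix $H,v,\eta,\sigma$, and let $n$ be sufficiently large.*

*(i) If $q\ge1$, then $\epsilon_n=\infty$. More precisely, one perturbation satisfies, for all $k\ge1$,*
$$\mathsf D(\theta_k,\hat\theta_k)\ge\log(1+q+\dots+q^{k-1})-(d+\alpha)\log n-C .$$

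*(ii) If $q<1$ and $\gamma\ne1$, then $\epsilon_n\asymp n^{-\min(1,\gamma)}$. If $\gamma=1$, then $1/(Cn)\le\epsilon_n\le C\log n/n$.*

*The constants do not depend on $n$ or $k$.*

The perturbation used in (i), and in the lower bound for $\gamma<1$, is a single-record change in ridge regression. It replaces a record with label $0$ and feature $(e_1+e_d)/\sqrt2$ by one with label $0$ and feature $(e_1-e_d)/\sqrt2$.

Since $-\log(1-\eta\lambda)/\lambda$ increases with $\lambda$, case (i) holds whenever
$$\operatorname{tr}H\ge(d+\alpha)\,\lambda_{\min}(H),$$
and this becomes the exact threshold as $\eta\to0$. So pure privacy fails as soon as the average curvature exceeds the smallest one by a factor $1+\alpha/d$.

The reason is geometric. Large past jumps are squeezed onto the flattest direction of the risk, so the tail of the output reveals that direction. Direction-dependent decay of stable densities is classical (Watanabe, 2007); here the exceptional direction depends on the data.

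### 6.1 Comparison to prior work

An $(\epsilon,0)$-DP algorithm is $(0,\epsilon)$-DP. It is also $(\mathrm a,\mathrm a\epsilon^2/2)$-Rényi DP for every order $\mathrm a>1$ (Bun and Steinke, 2016). For admissible noise, Theorem 6 therefore gives the guarantee of Şimşekli et al. (2024) under weaker conditions on the loss.

It also gives time-uniform Rényi bounds $\mathcal O(\mathrm a/n^2)$ at all orders. Chourasia et al. (2021) obtain this order for Gaussian noise with bounded sensitivity and strong convexity. For stable noise, Dupuis et al. (2025) obtain a time-uniform bound of order $\mathrm a^2/n^2$ with bounded sensitivity and a functional inequality.

Şimşekli et al. (2024) observed that the explicit dimension factor in their bound improves as $\alpha$ decreases. For pure privacy the effect is the opposite: decreasing $\alpha$ increases $q$ and shrinks the set of private problems.

## 7. Conclusion

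Unclipped SGD on dissipative losses can satisfy pure DP with a budget of order $1/n$ that does not grow with training time. Among radially non-increasing noise densities, (T1) and (T2) describe exactly the choices for which this holds on every such loss. The guarantee concerns the last iterate, and in general it fails if two consecutive iterates are released. Our explicit bounds cover full batches; sharp constants for small batches remain open.

## Appendix

Appendix A verifies the assumptions and examples. Appendices B, C and D prove the results of Sections 4, 5 and 6. We take $\sigma=1$ throughout, and $C$ may change from line to line.

## A. Verification of the Assumptions

**Regular losses.** Expanding the square gives
$$\|\Phi_x(\theta)-\Phi_x(0)\|^2\le(1-2\eta m+\eta^2K_1^2)\|\theta\|^2+2\eta K.$$
For $\eta<2m/K_1^2$, Assumption 1 thus holds with $B=\eta B_0+\sqrt{2\eta K}$ and any $c\in(0,1)$ such that $c^2\ge1-2\eta m+\eta^2K_1^2$. If $K=0$ and $\eta\le1/K_1$, then $\Phi_x$ is a gradient step on a smooth, strongly convex function, so it is $(1-\eta m)$-Lipschitz.

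**The table.** Gaussian noise violates (T1). In every other row, $\psi$ is Lipschitz and within a bounded distance of a concave function; for the stable profile, use (3). Hence $\psi(r+t)-\psi(t)\le\psi(r)+C$. Condition (T2) then reduces to its case $t=0$:
$$\inf_{r\ge0}\{\psi(\lambda r)-\psi(r)-\log(1+r)\}>-\infty\qquad\text{for all }\lambda>1 .$$
The difference $\psi(\lambda r)-\psi(r)$ grows polynomially in the Laplace, damped stable and Weibull rows. It is bounded for power laws. For $\psi=\log^\beta(e+r)$ it is asymptotic to $\beta\log\lambda\,\log^{\beta-1}r$, which suffices for every $\lambda>1$ exactly when $\beta>2$.

**The mixing time.** For Laplace noise, the function $V_1=1+\|\theta\|$ satisfies $PV_1\le cV_1+1+B+d$. Also $P(\theta,y)\ge e^{-c\|\theta\|-B}p(y)$. Lemma 2 bounds the left side of (6) by $C(e+\|\theta\|)\rho^k$ with $C\ge1$. Take $\tau\ge(1+\log C)/\log(1/\rho)$. Then (6) is trivial for $k\le\tau$, and for $k\ge\tau$ it follows from $C\rho^k\le e^{-k/\tau}$.

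## B. Proofs of the Results of Section 4

When (T1) holds, $L$ denotes the Lipschitz constant of $\psi$. The function $U$ is then non-decreasing, with $1\le U(r)\le e^{Lr}$ and $U(r+r')\le U(r)U(r')$. Moreover,
$$
1/U(\|w\|)\le p(y-w)/p(y)\le U(\|w\|)\qquad\text{for all }y,w. \tag{7}
$$

### B.1 Proof of Lemma 4

By (T2) and the bound $U(r)\ge h(0)/h(r)$, for every $\lambda>1$,
$$
(1+r)U(r)\le\frac{C_\lambda}{h(\lambda r)}\le\frac{C_\lambda}{h(0)}\,U(\lambda r). \tag{8}
$$

Put $a=\sqrt c$ and $\lambda=a^{-1/(d+2)}$. Apply (8) $d+1$ times, and then its first inequality once more. This gives
$$(1+ar)^{d+1}U(ar)\le C\,U(r/\lambda)\le C/h(r).$$
Hence $V(z)p(z)\le C(1+\|z\|)^{-d-1}$, which is integrable.

The second claim follows from $U(c\|\theta\|+B)\le U(B)U(c\|\theta\|)$ and (8) with $\lambda=1/a$.

For the third claim, use submultiplicativity and (8) with $\lambda=1/c$:
$$
PV(\theta)\le U(ac\|\theta\|)\,U(aB)\int Vp\le\frac{C\,V(\theta)}{1+\|\theta\|}.
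$$
The right side is at most $V(\theta)/2$ outside a ball, and it is bounded on that ball. ∎

### B.2 Proof of Lemma 5

Let $r=c\|\theta\|+B$. We have $P(\theta,y)=\mathbb E_\Omega\,p(y-\Phi_\Omega(\theta))$ and $\|\Phi_\Omega(\theta)\|\le r$. The first two bounds follow from (7) and Lemma 4.

The points $\Phi_\Omega(\theta)$ and $\hat\Phi_\Omega(\theta)$ coincide unless $\Omega$ contains the replaced index, which has probability $b/n$. In that case they are at distance at most $2r/b$. By (T1) and (7), the map $w\mapsto p(y-w)$ is Lipschitz on $\{\|w\|\le r\}$ with constant $LU(r)p(y)$. Therefore
$$|P(\theta,y)-\hat P(\theta,y)|\le\frac{2L}{n}\,rU(r)\,p(y)\le\frac Cn\,V(\theta)p(y).\qquad∎$$

### B.3 Proof of Theorem 6

**(a) implies (b).** Let $\mu_k,\hat\mu_k$ be the laws of $\theta_k,\hat\theta_k$. By Lemma 4, $\mu_k(V)$ and $\hat\mu_k(V)$ are at most $C$ for all $k$. The lower bound in Lemma 5 gives a minorization on every sublevel set of $V$. So Lemma 2 applies, with constants that do not depend on $n$, $b$ or the dataset.

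Integrating the last bound of Lemma 5 against $V(y)\,\mathrm dy\,\hat\mu_j(\mathrm d\theta)$ gives $\|\hat\mu_j\hat P-\hat\mu_jP\|_V\le C/n$. From the identity
$$\hat\mu_k-\mu_k=\sum_{j=0}^{k-1}(\hat\mu_j\hat P-\hat\mu_jP)P^{k-1-j}$$
we obtain $\|\hat\mu_k-\mu_k\|_V\le C/n$ for all $k$. Using Lemma 5 again, for every $y$,
$$
|p_k(y)-\hat p_k(y)|\le\int P(\theta,y)\,|\mu_{k-1}-\hat\mu_{k-1}|(\mathrm d\theta)+\int|P-\hat P|(\theta,y)\,\hat\mu_{k-1}(\mathrm d\theta)\le\frac Cn\,p(y).
$$
Jensen's inequality gives $p_k(y)\ge p(y)/(C\mu_{k-1}(V))\ge p(y)/C$, and the same holds for $\hat p_k$. Since $|\log u-\log u'|\le|u-u'|/\min(u,u')$, we conclude that $\mathsf D(\theta_k,\hat\theta_k)\le C/n$.

**(b) implies (c).** The losses in (c) satisfy Assumption 1, by Appendix A.

**(c) implies (a).** We use three regular losses with $K=0$, $K_1=1$ and $\eta=1$. Each is affine in a data coordinate $x\in[0,1]$, and GD depends on these coordinates only through their mean $u$. Write $p_k^u$ for the density of $\theta_k$. We can pass from $u=0$ to $u=i/n$ by changing $i$ records. Thus (c) gives
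$$
|\log p_k^u(y)-\log p_k^0(y)|\le Cu\qquad\text{for all }y,\quad u\in\mathbb Q\cap[0,1],\quad k\in\{1,2\}. \tag{9}
$$
Fix a unit vector $e_1$.

*Step 1: translations.* For $f=\frac12\|\theta\|^2-x\langle e_1,\theta\rangle$ we have $\theta_1=ue_1+\xi_1$. Taking $y=(r+u)e_1$ in (9) gives $|\psi(r+u)-\psi(r)|\le Cu$. By continuity, (T1) holds.

*Step 2: dilations.* Fix $c\in(0,1)$. For $f=\frac12(1-cx)\|\theta\|^2$ we have $\theta_2=cu\,\xi_1+\xi_2$. Taking $u=1$ in (9) gives
$$
\int p(y-cz)\,p(z)\,\mathrm dz\le Cp(y). \tag{10}
$$
The logarithm of the integrand is $2L$-Lipschitz in $z$. Restricting the integral to a unit ball therefore shows that $p(y-cz)p(z)\le Cp(y)$ for all $y,z$. With $z=(r/c)e_1$ and $y=(r+t)e_1$, this reads
$$
h(r/c)\,h(t)\le C\,h(r+t). \tag{11}
$$

*Step 3: a small bump far from the origin.* We claim that for every $c\in(0,1)$,
$$
\sup_{r\ge0}\frac{(1+r)\,h(r)}{h(cr)}<\infty. \tag{12}
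$$
Suppose not. Then there are radii with $r_1\ge2$, $r_{j+1}\ge2r_j$ and $r_jh(r_j)/h(cr_j)\to\infty$. By (T1) and the Arzelà–Ascoli theorem, we may pass to a subsequence along which $p(r_je_1+z)/h(r_j)$ converges, uniformly on $\{\|z\|\le1\}$, to a positive continuous function $g(z)$.

Choose a smooth $\zeta$ supported in the unit ball such that $\|\nabla^2\zeta\|\le\min(c,1-c)/4$ and $\zeta(z)=\beta\|z\|^2/2$ near $0$, for some $\beta>0$. Put $c_x=c+(1-c)x/4$. On the data space $\mathcal X=[0,1]\times(\{0\}\cup\{1/r_j:j\ge1\})$, define
$$
f(\theta,(x,0))=\tfrac12(1-c_x)\|\theta\|^2,\qquad f(\theta,(x,1/r_j))=\tfrac12(1-c_x)\|\theta\|^2-\zeta(\theta-r_je_1).
$$

This loss is regular. Its Hessian lies between $\frac{1-c}2I$ and $I$, and its gradient vanishes at $0$. It remains to check the dependence on the second data coordinate. If $\nabla\zeta(\theta-r_je_1)\ne0$, then $1+\|\theta\|\ge r_j$. Any other value $x'$ of that coordinate satisfies $|1/r_j-x'|\ge1/(2r_j)$. Hence
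$$\|\nabla\zeta(\theta-r_je_1)\|\le2\|\nabla\zeta\|_\infty\,|1/r_j-x'|\,(1+\|\theta\|),$$
as required.

Let $p_2^{u,j}$ be the density of $\theta_2$ when all records have second coordinate $1/r_j$, and let $p_2^{u,0}$ be the density when they all have second coordinate $0$. These densities come from a single loss, so (9) holds for all of them with the same $C$. Because $\nabla\zeta$ is bounded, (T1) and (10) give $p_2^{0,j}\le Cp$ for all $j\ge0$. The differences $D_{u,j}=p_2^{u,j}-p_2^{u,0}$ thus satisfy
$$
|D_{u,j}(y)-D_{0,j}(y)|\le Cu\,p(y), \tag{13}
$$
uniformly in $j$. Since $\theta_1=\xi_1$, we also have
$$
D_{u,j}(y)=\int_{\|z\|\le1}\Big[p\big(y-c_u(r_je_1+z)-\nabla\zeta(z)\big)-p\big(y-c_u(r_je_1+z)\big)\Big]\,p(r_je_1+z)\,\mathrm dz .
$$

Fix $w\in\mathbb R^d$ and $\ell>0$. Take $y=cr_je_1+w$, and choose rationals $u_j$ with $(c_{u_j}-c)r_j\to\ell$, so that $u_j=\mathcal O(1/r_j)$. Divide (13) by $h(r_j)$. The right side is at most $Ce^{L\|w\|}u_j\,h(cr_j)/h(r_j)$, which tends to $0$. The left side tends to $|\Gamma(w-\ell e_1)-\Gamma(w)|$, where
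$$
\Gamma(w)=\int_{\|z\|\le1}\big[p(w-cz-\nabla\zeta(z))-p(w-cz)\big]\,g(z)\,\mathrm dz .
$$
So $\Gamma(w)=\Gamma(w-\ell e_1)$ for all $\ell>0$. Letting $\ell\to\infty$ gives $\Gamma\equiv0$.

Now $\Gamma=p*\nu$, where $\nu$ is the image of $g(z)\mathbf 1_{\|z\|\le1}\mathrm dz$ under $z\mapsto cz+\nabla\zeta(z)$, minus its image under $z\mapsto cz$. The Fourier transform of $\nu$ is entire, and that of $p$ is non-zero near the origin. Hence $\nu=0$.

On the other hand, the first map is strongly monotone, hence injective, and it equals $(c+\beta)z$ near $0$. For a small ball $\mathcal B$ centered at $0$, we get
$$\nu(\mathcal B)=\int_{\mathcal B/(c+\beta)}g-\int_{\mathcal B/c}g<0.$$
This contradiction proves (12).

*Step 4: conclusion.* Given $\lambda>1$, apply (12) and then (11), both with $c=\lambda^{-1/2}$:
$$(1+r)\,h(\lambda r)\,h(t)\le C\,h(\sqrt\lambda\,r)\,h(t)\le C\,h(r+t).$$
This is (T2). ∎

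## C. Proofs of the Results of Section 5

Rescaling to $\sigma=1$ replaces $B$ and $\Delta_0$ by $B/\sigma$ and $\Delta_0/\sigma$. Put $R=B/(1-c)$ and $\Delta(\theta)=\Delta_0+\Delta_1\|\theta\|$, so that $\|\Phi(\theta)-\hat\Phi(\theta)\|\le\Delta(\theta)/n$. The AM–GM inequality gives
$$
1-c^i\ge i\,c^{(i-1)/2}(1-c)\qquad(i\ge1). \tag{14}
$$
In particular $c^l/(1-c^l)\le1/(l(1-c))$. Expanding the logarithms in power series then yields
$$
\sum_{i\ge1}\log\frac1{1-c^i}\le\frac{\pi^2}{6(1-c)},\qquad \sum_{i\ge1}\log\frac{1+c^i}{1-c^i}\le\frac{\pi^2}{4(1-c)}. \tag{15}
$$

### C.1 Proof of Theorem 7

*Moments.* Let $N_0,N_1,\dots$ be independent copies of $\|\xi\|$. Set $Z=R+\sum_{i\ge1}c^iN_i$ and $Z'=Z+N_0$. By (2) and (15),
$$
\mathbb EZ\le\mathbb EZ'=A,\qquad \mathbb Ee^Z\le e^{2A},\qquad \mathbb Ee^{(1+c)Z'/2}\le e^{4A}. \tag{16}
$$
For either chain started at $\theta$, the norm of any iterate is stochastically dominated by $\|\theta\|+Z'$.

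*Hybrid chains.* Fix $y$, and define
$$G_0(w)=p(y-w)/p(y),\qquad G_j(w)=\mathbb E\,G_{j-1}(\Phi(w+\xi)).$$
Each $G_j$ is a positive mixture of translates of $p$, so $\log G_j$ is $1$-Lipschitz. We can write $G_j(w)=\mathbb EG_0(W)$ with $\|W\|$ stochastically dominated by $c^j\|w\|+Z$. Since $e^{-\|w\|}\le G_0(w)\le e^{\|w\|}$, (16) gives
$$
e^{-c^j\|w\|-A}\le G_j(w)\le e^{c^j\|w\|+2A}. \tag{17}
$$

For $0\le j<k$, let $\vartheta=\hat\theta_{k-1-j}$, and set
$$a_j=\mathbb E\,G_j(\Phi(\vartheta)),\qquad \hat a_j=\mathbb E\,G_j(\hat\Phi(\vartheta)).$$
Then $\hat a_0=\hat p_k(y)/p(y)$, $\hat a_{j+1}=a_j$ and $a_{k-1}=p_k(y)/p(y)$. It therefore suffices to bound $\sum_j|\log(a_j/\hat a_j)|$. By (17), Jensen's inequality and $B\le A$, we have $a_j,\hat a_j\ge e^{-3A}$.

*Recent steps.* Let $\mathbb E'$ be the expectation reweighted by $G_j(\Phi(\vartheta))/a_j$. Then
$$\hat a_j/a_j\ge\mathbb E'e^{-\Delta(\vartheta)/n}\ge e^{-\mathbb E'\Delta(\vartheta)/n}.$$
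Put $t=(1-c^{j+1})/2$, so that $t+c^{j+1}\le(1+c)/2$. By (16) and (17),
$$\mathbb E'e^{t\|\vartheta\|}\le e^{6A}\,\mathbb Ee^{(t+c^{j+1})\|\vartheta\|}\le e^{10A}.$$
Thus $\mathbb E'\|\vartheta\|\le10A/t$, whatever the output $y$. The same argument applies with the weight $G_j(\hat\Phi(\vartheta))/\hat a_j$. Hence
$$
|\log(a_j/\hat a_j)|\le\frac1n\Big(\Delta_0+\frac{20A\Delta_1}{1-c^{j+1}}\Big). \tag{18}
$$

*Old steps.* Let $i=\lceil2/(1-c)\rceil$ and $\varphi=G_i\circ\Phi$. Since $c^i\le1/4$, we have $0\le\varphi(\theta)\le e^{\|\theta\|/4+3A}$. By (16), $P^l(\varphi^2)(\theta)\le e^{\|\theta\|/2+10A}$ for all $l\ge0$. A maximal coupling, the Cauchy–Schwarz inequality and (6) give
$$
|P^l\varphi(\theta)-P^l\varphi(0)|\le(e+\|\theta\|)^{1/2}e^{-l/(2\tau)}e^{\|\theta\|/4+5A}\le2e^{\|\theta\|/2+5A-l/(2\tau)} .
$$
For $j=l+i+1$ we have
$$G_j(w)=P^l\varphi(0)+\int p(z-w)\big(P^l\varphi(z)-P^l\varphi(0)\big)\,\mathrm dz.$$
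Since $\|\nabla p\|=p$ almost everywhere and $2\,\mathbb Ee^{\|\xi\|/2}=2^{d+1}\le e^{2A}$, it follows that
$$\|\nabla G_j(w)\|\le e^{\|w\|/2+7A-l/(2\tau)}.$$

The segment from $\Phi(\vartheta)$ to $\hat\Phi(\vartheta)$ lies in the ball of radius $c\|\vartheta\|+B$. Its length is at most $\Delta(\vartheta)/n\le(\Delta_0+\Delta_1)e^{\|\vartheta\|/2}/n$. By (16), $|a_j-\hat a_j|\le(\Delta_0+\Delta_1)e^{12A-l/(2\tau)}/n$. Therefore
$$
|\log(a_j/\hat a_j)|\le\frac{\Delta_0+\Delta_1}{n}\,e^{15A-l/(2\tau)}. \tag{19}
$$

*Summation.* Let $J=\lceil30\tau A\rceil+i+1\le35\tau A$. Use (18) for $j<J$ and (19) for $j\ge J$. Since
$$\sum_{j<J}\frac1{1-c^{j+1}}\le J+\frac1{(1-c)^2}\le36\tau A,$$
the total is at most
$$\frac1n\big[35\tau A\Delta_0+720\tau A^2\Delta_1+3\tau(\Delta_0+\Delta_1)\big]\le\frac{750\,\tau A}{n}(\Delta_0+A\Delta_1).\qquad∎$$

### C.2 Proof of Theorem 8

**(i)** Drive both chains with the same noise. Let $W=\Phi(\theta_{k-1})$ and $\hat W=\hat\Phi(\hat\theta_{k-1})$, and let $N_i=\|\xi_{k-i}\|$ for $1\le i<k$. We have $\|\theta_{k-j}\|\le R+\sum_{i\ge j}c^{i-j}N_i$. By contraction,
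$$
n\|W-\hat W\|\le\sum_{j=1}^kc^{j-1}\Delta(\theta_{k-j})\le\frac{\Delta_0+\Delta_1R}{1-c}+\Delta_1S,\qquad S:=\sum_i i\,c^{i-1}N_i .
$$

Fix $y$. Let $\mathbb E_y$ be the expectation reweighted by $p(y-W)/p_k(y)$, which is the conditional expectation given $\theta_k=y$. Then
$$
\frac{\hat p_k(y)}{p_k(y)}=\mathbb E_y\frac{p(y-\hat W)}{p(y-W)}\ge\exp\big(-\mathbb E_y\|W-\hat W\|\big).
$$
The two datasets play symmetric roles, so it suffices to prove that $\mathbb E_yS\le9d/(1-c)^2$.

Let $w^\circ$ be the value of $W$ when all noise vectors are zero. Then $\|W-w^\circ\|\le\sum_ic^iN_i$, and so $|\log p(y-W)-\log p(y-w^\circ)|\le\sum_ic^iN_i$. Put $t_i=\frac12(1-c)\,i\,c^{i-1}$. By (14),
$$u_i:=\frac{t_i}{1-c^i}\le\tfrac12c^{(i-1)/2}.$$
Using (2), (15) and $-\log(1-u_i)\le2u_i$, we obtain
$$
\begin{aligned}
\log\mathbb E_ye^{(1-c)S/2}&\le\log\frac{\mathbb E\exp\sum_i(t_i+c^i)N_i}{\mathbb E\exp(-\sum_ic^iN_i)}
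=d\sum_i\Big[\log\frac{1+c^i}{1-c^i}-\log(1-u_i)\Big]\\
&\le\frac{d}{1-c}\Big(\frac{\pi^2}4+2\Big)\le\frac{9d}{2(1-c)} .
\end{aligned}
$$
Jensen's inequality gives the required bound on $\mathbb E_yS$.

**(ii)** Let the records be $x=(a,\beta)\in[c-\Delta_1,c]\times[B-\Delta_0,B]$. Take the quadratic loss with $\Phi_x(\theta)=a\theta+\beta e_1$, where $e_1$ is a unit vector. It satisfies the hypotheses. For a dataset with mean $(a,\beta)$,
$$W=\beta\,\frac{1-a^k}{1-a}\,e_1+\sum_{i=1}^{k-1}a^i\xi_{k-i}.$$

As $r\to\infty$, the ratio $p(re_1-W)/p(re_1)$ tends to $e^{\langle e_1,W\rangle}$. It is dominated by $e^{\|W\|}$, which is integrable. By (2),
$$
\lim_{k\to\infty}\lim_{r\to\infty}\log\frac{p_k(re_1)}{p(re_1)}=\frac{\beta}{1-a}-\frac{d+1}2\sum_{i\ge1}\log(1-a^{2i}). \tag{20}
$$

Compare the neighbors with means $(c,B)$ and $(c-\Delta_1/n,\,B-\Delta_0/n)$. Between them, $a\ge\frac14$ and $1-a\le\frac32(1-c)$. The first term of (20) decreases by at least $\frac{2}{3n}(\Delta_0+\Delta_1R)/(1-c)$. The derivative in $a$ of the second term is at least
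$$(d+1)\sum_{i\ge1}i\,a^{2i-1}=\frac{(d+1)\,a}{(1+a)^2(1-a)^2}\ge\frac{16\,d}{225(1-c)^2}.$$
Since $16/225>9/130$, the two values of (20) differ by at least $Q/(130n)$. ∎

## D. Proofs of the Results of Section 6

### D.1 Proof of Lemma 9

*Lower bound.* Let $\epsilon=\mathsf D(\theta_k,\hat\theta_k)$. For $g\ge0$ we have $\mathbb Eg(\theta_k/R)\le e^\epsilon\,\mathbb Eg(\hat\theta_k/R)$. By (4), $\nu_{\kappa_k}\le e^\epsilon\nu_{\hat\kappa_k}$. By continuity, $\kappa_k\le e^\epsilon\hat\kappa_k$ everywhere. The reverse inequality is symmetric.

*Upper bound.* We interpolate between the Lévy measures; see Chen and Zhang (2016) for related perturbation estimates for stable-like heat kernels. Write $\delta_zp(y)=p(y+z)+p(y-z)-2p(y)$. Then
$$
\int|\delta_zp(y)|\,\|z\|^{-d-\alpha}\,\mathrm dz\le Cp(y). \tag{21}
$$
On $\{\|z\|\le1\}$ this follows from Taylor's formula and (3). On $\{\|z\|>1\}$, use $\|z\|^{-d-\alpha}\le Cp(z)$ and $p*p\le Cp$. The latter holds by (3), because $p*p$ is a dilation of $p$.

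As $\omega_0=1$, the function $(1-t)\kappa_k+t\hat\kappa_k-1$ is non-negative for $t\in[0,1]$. Let $\pi_t$ be the symmetric stable law with this angular density, and let $g_t=p*\pi_t$. Then $g_0$ and $g_1$ are the densities of $\theta_k-w_k$ and $\hat\theta_k-\hat w_k$.

The Fourier transform of $g_t$ is $\exp(-(1-t)\Psi_{\kappa_k}-t\Psi_{\hat\kappa_k})\le e^{-\|u\|^\alpha}$. Differentiating the inversion formula in $t$ gives
$$
\partial_tg_t=\ell*\pi_t,\qquad \ell(y)=\tfrac12\int\delta_zp(y)\,(\nu_{\hat\kappa_k}-\nu_{\kappa_k})(\mathrm dz).
$$
By (21), $|\ell|\le C\|\kappa_k-\hat\kappa_k\|_\infty\,p$. Hence $|\partial_t\log g_t|\le C\|\kappa_k-\hat\kappa_k\|_\infty$, and we integrate over $t$. Finally, $\log g_t$ is $C$-Lipschitz by (3), which accounts for the shift $w_k-\hat w_k$. ∎

### D.2 Proof of Theorem 10

Rescaling to $\sigma=1$ divides $v$ and $\hat v$ by $\sigma$, which only affects constants. Put $t=\eta/n$ and $\chi=s_1/s_d$. For large $n$, the spectrum of $\hat M$ stays in a compact subset of $(0,1)$, so $\sup_k\|w_k-\hat w_k\|\le Ct$. For unit vectors $u$ we have $\|M^{-j}u\|\ge s_1^{-j}$. Thus $\omega_j\le q^j$, with equality at $e_1$.

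*Upper bounds.* Let $q<1$. If $\chi=1$, replace it in this paragraph by a number in $(1,1/q)$, and redefine $\gamma$ by $q=\chi^{-\gamma}$, so that $\gamma>1$.

Let $E=\hat M^{-1}M-I$ and $T_j=\hat M^{-j}M^j$. Then
$$T_{j+1}=T_j(I+M^{-j}EM^j),\qquad \|M^{-j}EM^j\|\le Ct\chi^j.$$
Hence $\|T_j-I\|\le\exp(Ct\chi^j)-1$. Let $J$ be the largest integer with $t\chi^J\le c_0$, where $c_0$ is a small constant. For $j\le J$ we have $\|T_j-I\|\le Ct\chi^j\le\frac12$, and so
$$
\frac{\hat\omega_j(u)}{\omega_j(u)}=\det T_j\,\Big(\frac{\|T_jM^{-j}u\|}{\|M^{-j}u\|}\Big)^{-d-\alpha}=1+\mathcal O(t\chi^j).
$$
For $j>J$, use $\omega_j+\hat\omega_j\le q^j+\hat q^j$. Here $\hat q=q(1+\mathcal O(t))$ and $J=\mathcal O(\log(1/t))$, so these terms sum to $\mathcal O(q^J)$. Altogether,
$$
\sup_k\|\kappa_k-\hat\kappa_k\|_\infty\le Ct\sum_{j\le J}(q\chi)^j+Cq^J .
$$
Since $q=\chi^{-\gamma}$ and $\chi^J\asymp1/t$, the right side is $\mathcal O(t^\gamma)$ for $\gamma<1$, $\mathcal O(t\log(1/t))$ for $\gamma=1$, and $\mathcal O(t)$ for $\gamma>1$. Lemma 9 gives the upper bounds in (ii).

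*Lower bounds.* Changing only $v$ translates $\theta_1$ by an amount of order $1/n$. Since $\log p$ is smooth and not constant, $\epsilon_n\ge1/(Cn)$. This settles the case $\gamma\ge1$.

In the remaining cases, $q\ge1$ or $0<\gamma<1$, we have $s_1>s_d$ and hence $d\ge2$. Take $\hat v=v$ and
$$\hat M=M+t(e_1e_d^\top+e_de_1^\top).$$
In the plane spanned by $e_1$ and $e_d$, this rotates the eigenvectors by an angle $\phi$ with $\tan2\phi=2t/(s_1-s_d)$. The top eigenvalue increases by $\mathcal O(t^2)$, while the bottom eigenvalue and the determinant decrease by $\mathcal O(t^2)$. Thus $\phi\asymp t$, $\hat\chi\ge\chi$ and $q\le\hat q\le q+\mathcal O(t^2)$. A direct computation gives
$$
\hat\omega_j(e_1)=\hat q^{\,j}\big(\cos^2\phi+\hat\chi^{2j}\sin^2\phi\big)^{-(d+\alpha)/2}. \tag{22}
$$

We have $\hat q\,\hat\chi^{-(d+\alpha)}=\hat s_d^{\,d+\alpha}/\det\hat M\le s_d^\alpha<1$. Dropping $\cos^2\phi$ in (22) and summing over $j$ gives
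$$\sup_k\hat\kappa_k(e_1)\le Cn^{d+\alpha}.$$
Since $\kappa_k(e_1)=\sum_{j<k}q^j$, Lemma 9 proves (i).

Finally, let $0<\gamma<1$. Let $J$ be the smallest integer with $(\chi^{2J}-1)\sin^2\phi\ge1$, so that $q^J\asymp t^\gamma$. By (22), $\hat\omega_j(e_1)\le\hat q^j$ for all $j$, and $\hat\omega_J(e_1)\le\hat q^J/2$. Therefore, for large $n$,
$$
\kappa_{J+1}(e_1)-\hat\kappa_{J+1}(e_1)\ge\tfrac12q^J-\sum_{j\ge0}(\hat q^j-q^j)=\tfrac12q^J-\mathcal O(t^2)\ge t^\gamma/C .
$$
Since $\kappa_{J+1}\le1/(1-q)$, Lemma 9 gives $\epsilon_n\ge n^{-\gamma}/C$. ∎
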